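\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\inprob}{\overset{P}{\to}}
\newcommand{\est}{\hat{\Psi}_n}
\newcommand{\bootest}{\hat{\Psi}^*_m}
\newcommand{\data}{\mathcal{D}_n}
\newcommand{\boot}{\mathcal{D}^*_m}
\newcommand{\model}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The necessity of subsampling for black-box confidence intervals, with a square-root threshold for the number of deleted observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling a fixed fraction of the data gives valid confidence intervals for every asymptotically linear estimator. We ask which other methods have this property. We prove that a bootstrap that is consistent for all such estimators must avoid ties, reduce the sample size by a fixed fraction, and use the finite population correction of subsampling. This holds however the bootstrap data are generated, even when the density is known to be smooth. More generally, no interval based on a bounded number of refits, on datasets of nearly full size drawn before any fit, is always valid and of root-$n$ length. The situation changes when the number of refits diverges, however slowly. We construct consistent estimators of the asymptotic variance and the influence function of every asymptotically linear estimator from refits that omit at most $d_n$ observations, for any $d_n$ with $d_n/\sqrt n\to\infty$. The order $\sqrt n$ cannot be lowered.
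\end{abstract}

{\it Keywords:} asymptotic linearity; bootstrap; influence function; jackknife; subsampling.

\section{Introduction}

Often the only thing known about an estimator that uses machine learning is that it is asymptotically linear. \citet{ohlendorff} showed that this is enough for inference from a handful of refits. They combine the cheap bootstrap of \citet{lam} with a theorem of \citet{wu}: the estimator is refitted on $m$ of the $n$ observations, with $m/n$ bounded away from one, and the deviations are multiplied by $\sqrt{m/(n-m)}$. They also show by example that drawing with replacement can fail, because duplicates end up on both sides of a cross-validation split. Their remedy has a price. Each refit loses a fixed fraction of the data, and they point out that the nuisance models may then be hard to fit. In this article we determine when that price must be paid.

If ties were the only obstacle, one could draw a full-size sample from a smoothed or generative estimate of the distribution. A simple calculation reveals a second obstacle. A standardized cell frequency in the data has variance $1/n$ around its true value. Resampling adds another $1/n$. Hence Pearson's statistic for a correct working model is about twice as large in the bootstrap sample as in a real sample, and a learner that selects between models can react to this. For a subsample, the two variances are $1/n$ and $1/m-1/n$, and their sum is right for a sample of size $m$. To escape this calculation, a resampling scheme would have to cancel part of the original sampling error. We show that no scheme can do so throughout a nonparametric model.

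We obtain three results. First, the restriction on $m$ and the scaling factor of \citet{ohlendorff} are necessary for any bootstrap that is consistent for all asymptotically linear estimators. Second, with a bounded number of refits the loss of a fixed fraction is unavoidable, whatever interval is computed from them. Third, with a diverging number of refits it suffices to delete slightly more than $\sqrt n$ observations, provided that they are chosen according to their values, and deleting $o(\sqrt n)$ does not suffice.

Failures of particular bootstraps are well known. \citet{bgz} discuss sensitivity to ties, \citet{abadie} treat matching estimators, and \citet{beran} relates failure to superefficiency. For estimators based on machine learning, \citet{tang} prove consistency of empirical and smoothed bootstraps under conditions on the nuisance estimators in the bootstrap samples, and \citet{linhan} prove consistency when the nuisance estimators are not refitted. On the number $d$ of deleted observations, \citet{efron} suggested groups of order $\sqrt n$ for the median. \citet{shaowu} showed that $d/\sqrt n\to\infty$ suffices for sample quantiles, but their result for remainders without a rate takes $d$ proportional to $n$. The $V$-fold jackknife of \citet{li} allows $d=o(n)$ under a further condition on the remainder. We need no such condition, and we show that a jackknife with random folds cannot do without one.

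Section~\ref{sec:schemes} treats bootstrap schemes and Section~\ref{sec:procedures} general procedures. Section~\ref{sec:tilted} contains the new variance estimator.

\section{Universal resampling schemes}\label{sec:schemes}

We observe an independent sample $\data=(O_1,\dots,O_n)$ from $P\in\model$, where $\model$ is a set of nonatomic distributions on $\mathbb R^p$. A dataset $x$ is a finite multiset of points. It has size $|x|$ and empirical measure $P_x$, and we write $P_n$ for $P_{\data}$. An estimator $\hat\Psi$ assigns a number to every dataset, and $\est=\hat\Psi(\data)$. It may use random numbers, for example to order the data or to form folds. These are drawn afresh for every fit.

We call $\hat\Psi$ asymptotically linear if, for every $P\in\model$,
\begin{equation}\label{eq:al}
\est-\Psi(P)=P_n\phi_P+o_P(n^{-1/2}),\qquad P\phi_P=0,\qquad \sigma_P^2=P\phi_P^2<\infty.
\end{equation}
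Valid inference is required only at distributions with $\sigma_P>0$.

A \emph{scheme} consists of constants $a_n>0$ and a rule for drawing a dataset $\boot$ of size $m=m(n)\to\infty$ given $\data$. The rule is an arbitrary Markov kernel, so it may invent points and may use knowledge of $\model$. Put $\bootest=\hat\Psi(\boot)$. The scheme is \emph{universal} if
\begin{equation}\label{eq:universal}
\sup_t\Big|\Pr\big(a_n\sqrt n(\bootest-\est)\le t\,\big|\,\data\big)-\Phi(t/\sigma_P)\Big|\inprob0
\end{equation}
for every asymptotically linear estimator and every $P\in\model$ with $\sigma_P>0$. This is the property from which the validity of the cheap bootstrap interval is derived. Uniform subsampling with $\limsup m/n<1$ and $a_n=\sqrt{m/(n-m)}$ is universal \citep[Theorem 2(iii)]{wu}. Our first result is a converse.

We call $\model$ \emph{rich} if there are a distribution $P_0$, bounded functions $e_1,e_2,\dots$ with disjoint supports and $P_0e_j=0$, $P_0e_j^2=1$, and numbers $w_j>0$, such that $\model$ contains
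\begin{equation}\label{eq:cube}
dP_\theta=\Big(1+\sum_j\theta_je_j\Big)dP_0\qquad\text{whenever }|\theta_j|\le w_j\text{ for all }j.
\end{equation}
The $w_j$ may decrease arbitrarily fast. For example, the infinitely differentiable densities on the unit cube that lie in a given H\"older ball around the uniform density form a rich model.

We also consider data in which one variable is an unknown function of the others. For $p\ge2$, fix a nonatomic law $\mu$ on $\mathbb R^{p-1}$ and a measurable injection $\iota:\mathbb R^{p-1}\to(0,1)$. For a continuous function $W$, let $P^W$ be the law of $(X,W(\iota(X)))$ with $X\sim\mu$.

\begin{theorem}\label{thm:scheme}
Every universal scheme has the following properties.
\begin{enumerate}
\item[(a)] For every $P\in\model$, the probability that $\boot$ contains a tie tends to zero.
\item[(b)] If $\model$ is rich, then
\[
\limsup_{n\to\infty}\frac mn<1\qquad\text{and}\qquad a_n\sqrt{\frac{n-m}{m}}\to1.
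\]
\item[(c)] Suppose that $\model$ contains every $P^W$. If $W$ is a Brownian path and the data come from $P^W$, then the probability that $\boot$ is a subsample of $\data$, without replacement, tends to one.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:scheme}.
\end{proof}

Part (b) determines the admissible pairs $(m,a_n)$ completely: they are those of subsampling. Part (c) shows that in an unrestricted model the scheme must, at these distributions, return the original observations themselves.

\section{Arbitrary refitting procedures}\label{sec:procedures}

A valid interval need not come from a consistent bootstrap. We therefore define a \emph{procedure with budget} $(B_n,d_n)$ as follows. Given $x_0=\data$, it draws at most $B_n$ datasets $x_1,x_2,\dots$, each of size at least $n-d_n$, from an arbitrary joint distribution. It then receives the values $\hat\Psi(x_b)$, $b\ge0$. It returns an interval that may be any measurable function of the datasets, these values and its own random numbers. Throughout, $B_n\ge1$ and $0\le d_n<n$ are integers.

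Fix $\alpha\in(0,1)$. The procedure is \emph{universal} if, for every asymptotically linear estimator and every $P\in\model$ with $\sigma_P>0$, the interval has length $O_P(n^{-1/2})$ and covers $\Psi(P)$ with probability at least $1-\alpha-o(1)$. The cheap subsampling interval is universal with $B_n=1$ and $d_n\sim cn$, for any $c\in(0,1)$.

\begin{theorem}\label{thm:lower}
Let $\model$ be rich. A procedure is not universal if one of the following holds along a subsequence.
\begin{enumerate}
\item[(a)] $B_n$ is bounded and $d_n=o(n)$.
\item[(b)] The datasets are subsamples of $\data$ and $d_n=o(\sqrt n)$.
\item[(c)] The datasets are subsamples whose index sets are independent of the data, and $d_n\log(2B_n)=o(n)$.
\end{enumerate}
If $\model$ consists of all nonatomic distributions, then (b) applies to arbitrary datasets.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

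Part (a) also excludes full-size bootstraps with a different centering, such as the parameter of a fitted generative model. If such a bootstrap were always consistent, the difference between two replicates would give a universal procedure. Part (c) applies to the $V$-fold jackknife whenever $V\to\infty$.

These failures are not caused by superefficiency. Except for the last assertion of Theorem~\ref{thm:lower}, the estimators used to prove Theorems~\ref{thm:scheme} and~\ref{thm:lower} differ by $o_P(n^{-1/2})$, at every distribution, from the plug-in estimator of a smooth functional. They are therefore regular and efficient in the nonparametric model.

\section{Tilted subsampling}\label{sec:tilted}

Theorem~\ref{thm:lower} leaves room for a procedure that uses a slowly diverging number of refits and looks at the data before deleting. Random deletion of $d$ observations moves an estimator by about $\sqrt d/n$. Deletion from a chosen part of the sample space moves it by about $d/n$, which is already comparable to the standard error when $d$ is of order $\sqrt n$.

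Suppose that $B_n\to\infty$ and $d_n/\sqrt n\to\infty$. Let $h_1=0,h_2,h_3,\dots$ enumerate the finite rational linear combinations of indicators of rectangles with rational corners. These functions form an additive group $\mathcal H$ that is dense in $L^2(P)$ for every $P$. Choose $J_n\to\infty$ so slowly that, with $H_n=1+\max_{j\le J_n}\|h_j\|_\infty$,
\begin{equation}\label{eq:slow}
H_n\sqrt n=o(d_n),\qquad J_n+H_n\le\log n,\qquad (2J_n+1)(J_n+1)\le B_n
\end{equation}
for large $n$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process, independent of the data, and put $\nu=n-d_n/2$. For $g\in\mathcal H$, define a tilted subsample and the corresponding increments by
\[
\mathcal D(g)=\big\{O_i:\Gamma_i\le\nu+\sqrt\nu\,g(O_i)\big\},\qquad
\Delta_i(g)=\sqrt\nu\,\big\{\hat\Psi(\mathcal D(g+h_i))-\hat\Psi(\mathcal D(g))\big\}.
\]
We compute $\Delta_i(0)$ and $\Delta_i(\pm h_j)$ for $i,j\le J_n$, with one fit for each distinct tilt. This takes at most $B_n$ refits. Each subsample omits at most $d_n$ observations on the event
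\begin{equation}\label{eq:feasible}
\Gamma_{n-d_n}\le\nu-2H_n\sqrt\nu,\qquad \Gamma_n>\nu+2H_n\sqrt\nu,
\end{equation}
whose probability tends to one. If \eqref{eq:feasible} fails, we make no refits and return zero.

For fixed $j$, the increment $\Delta_j(0)$ estimates $P(\phi_Ph_j)$, and $\sigma_P$ is the supremum of these numbers subject to $Ph_j^2\le1$. However, the remainder in \eqref{eq:al} has no known rate. It may be large on some of the subsamples, however slowly $J_n$ grows. We use a parallelogram test to decide how many increments to trust. Index $j$ \emph{passes} if
\begin{equation}\label{eq:test}
|\Delta_i(h_j)-\Delta_i(0)|\le j^{-3}\quad\text{and}\quad|\Delta_i(-h_j)-\Delta_i(0)|\le j^{-3}\qquad\text{for all }i\le j.
\end{equation}
Let $\hat J$ be the largest $J\le J_n$ such that $1,\dots,J$ all pass. Define
\[
\hat\sigma=\max\big\{\Delta_j(0):j\le\hat J,\ P_nh_j^2\le1\big\},\qquad \hat\phi=\hat\sigma\,h_{\hat\jmath},
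\]
where $\hat\jmath$ is the first index that attains the maximum.

\begin{theorem}\label{thm:upper}
Let $B_n\to\infty$ and $d_n/\sqrt n\to\infty$. For every estimator and every $P$ at which \eqref{eq:al} holds,
\[
\hat\sigma\inprob\sigma_P\qquad\text{and}\qquad\int(\hat\phi-\phi_P)^2\,dP\inprob0.
\]
In particular, $\est\pm q_{1-\alpha/2}\,\hat\sigma/\sqrt n$, with $q_{1-\alpha/2}$ the standard normal quantile, is a universal procedure with budget $(B_n,d_n)$. Its coverage converges to $1-\alpha$ whenever $\sigma_P>0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The proof cannot use a union bound over the directions $h_j$. It considers instead the first direction in which the remainder has a large increment. If that direction passes the test, it is still the first such direction after we tilt the data along it, either way. The direction can thus be recovered from the tilted data, on which the remainder is large. Failures in different directions are mapped to disjoint parts of a single unlikely event.

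Numerical differentiation of a known functional has been used to compute influence functions by \citet{frangakis} and \citet{carone}. \citet{klaassen} showed, in semiparametric models, that the existence of a locally asymptotically linear estimator makes its influence function estimable. The test \eqref{eq:test} is in the spirit of the linearity test of \citet{blr}.

\section{Discussion}

When asymptotic linearity is the only assumption, cheap subsampling gives up no more than it must. Its scaling factor is the only one that a universal bootstrap can have, and a bounded number of refits requires the deletion of a fixed fraction of the data. Removing ties by smoothing does not change this. With a diverging number of refits, the required number of deleted observations falls from order $n$ to order $\sqrt n$, up to an arbitrarily slowly growing factor. The threshold known for sample quantiles thus holds for the whole class, once deletion may depend on the data.

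The negative results concern guarantees over a class of estimators, and their counterexamples are constructed for the purpose. A given bootstrap can still work for a given estimator, but a proof must use more than \eqref{eq:al}. Theorem~\ref{thm:upper} is pointwise in $P$ and has no rate, and we have not studied its finite-sample behavior. We have not settled the boundary case in which $d_n/\sqrt n$ has a finite positive limit. Nor does Theorem~\ref{thm:lower}(a) cover procedures that choose each dataset after seeing the earlier fitted values.

\appendix

\section{A variance decomposition for arbitrary resamples}\label{app:variance}

We first make the calculation in the introduction precise. The idea of testing generated data against a randomly drawn true distribution comes from the lower bounds for sample amplification \citep{axelrod}. Posterior scores are used as in the van Trees inequality \citep{gill}.

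In \eqref{eq:cube}, decrease $w_j$ so that $w_j\|e_j\|_\infty\le2^{-j}$. Then $P_\theta e_j=\theta_j$ and $|\theta_j|\le2^{-j}$. Draw the $\theta_j$ independently, with densities $\pi_j(t)\propto(w_j^2-t^2)^4$ on $[-w_j,w_j]$, and then draw the data from $P_\theta$. Whenever $\theta$ is random, $\Pr$ and $\E$ include the average over it, while $\E_\theta$ holds it fixed. Random numbers are always independent of $(\theta,\data)$. For $I_k=\{2^k+1,\dots,2^{k+1}\}$, put
\[
Q_k(x)=\frac{|x|}{2^k}\sum_{j\in I_k}(P_xe_j-\theta_j)^2,\qquad
V_k(x)=\frac{n}{2^k}\sum_{j\in I_k}(P_xe_j-P_ne_j)^2.
\]

\begin{lemma}\label{lem:variance}
There is an absolute constant $C$ such that the following hold for all fixed $k$, $j$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] $\limsup_n\sup_\theta\E_\theta|Q_k(\data)-1|\le C2^{-k/2}$.
\item[(ii)] For any nonempty datasets $x$ computed from $\data$ and random numbers,
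\[
\limsup_n\E\left|\frac{Q_k(x)}{(|x|/n)(1+V_k(x))}-1\right|\le C2^{-k/4}.
\]
\item[(iii)] For any intervals $\mathcal I_n$ of length at most $\varepsilon/\sqrt n$, computed from $\data$, $(\theta_i)_{i\ne j}$ and random numbers, $\limsup_n\Pr(\theta_j\in\mathcal I_n)\le C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=2^k$, $Z_j=\sqrt n(P_ne_j-\theta_j)$ and $Z=(Z_j)_{j\in I_k}$. Given $\theta$, the covariance matrix $\Sigma_\theta$ of $Z$ has entries $\one\{i=j\}(1+\theta_jP_0e_j^3)-\theta_i\theta_j$. It is within $2^{1-J}$ of the identity in operator norm. Moreover, $\|Z\|^2$ has mean $\operatorname{tr}\Sigma_\theta$ and variance $2\operatorname{tr}\Sigma_\theta^2+O(1/n)$, uniformly in $\theta$, because the $e_j$ are bounded. Since $Q_k(\data)=\|Z\|^2/J$, this proves (i).

The supports of the $e_j$ are disjoint, so the likelihood factorizes and the $\theta_j$ are independent given the data. The posterior density $p_j$ of $\theta_j$ is smooth and vanishes at $\pm w_j$. Hence the variables
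\[
Y_j=\frac1{\sqrt n}\frac{p_j'(\theta_j)}{p_j(\theta_j)}
=\frac1{\sqrt n}\sum_{i=1}^n\frac{e_j(O_i)}{1+\theta_je_j(O_i)}+\frac1{\sqrt n}\frac{\pi_j'(\theta_j)}{\pi_j(\theta_j)}
\]
are independent and centered given the data. The last term tends to zero in $L^4$. Given $\theta$, the summands are bounded and centered, have variance at most $2$, and differ from $e_j(O_i)$ by at most $2^{1-j}|e_j(O_i)|$. Consequently
\[
\limsup_n\E Y_j^4\le12,\qquad\limsup_n\E(Y_j-Z_j)^2\le6\cdot4^{-j}.
\]
If $u\in\mathbb R^{I_k}$ is a unit vector computed from the data and random numbers, then
\[
\E\langle Y,u\rangle^2=\E\sum_{j\in I_k}u_j^2Y_j^2\le\E\max_{j\in I_k}Y_j^2\le\Big(\sum_{j\in I_k}\E Y_j^4\Big)^{1/2}.
\]
Thus $\limsup_n\E|\langle Z,u\rangle|\le CJ^{1/4}$. Put $\xi_j=\sqrt n(P_xe_j-P_ne_j)$ and write $\xi=\|\xi\|u$. The ratio in (ii) equals $\|Z+\xi\|^2/(J+\|\xi\|^2)$. As $2\sqrt J\|\xi\|\le J+\|\xi\|^2$, its distance from one is at most
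\[
\big|\|Z\|^2/J-1\big|+|\langle Z,u\rangle|/\sqrt J.
\]
This proves (ii). Finally, $\sup p_j\le\int|p_j'|=\sqrt n\,\E(|Y_j|\mid\data)$, so the probability in (iii) is at most $\varepsilon\E|Y_j|$.
\end{proof}

Below we also use the metric $\rho(P,P')=\{\sum_i2^{-i}(Pf_i-P'f_i)^2\}^{1/2}$, where $f_1,f_2,\dots$ are the indicators of the rectangles with rational corners.

\section{Proof of Theorem 1}\label{app:scheme}

\begin{lemma}\label{lem:contiguity}
Let the scheme be universal and $P\in\model$. If $A$ is a measurable set of datasets with $P^m(A)\to0$ as $m\to\infty$, then $\Pr(\boot\in A)\to0$ under $P$.
\end{lemma}

\begin{proof}
Write $P^*$ for the empirical measure of $\boot$. Apply \eqref{eq:universal} to the sample mean of a bounded function $f$ with positive variance. Since $P^*f-P_nf$ is bounded and the normal law has unbounded support, $a_n\sqrt n\to\infty$. It follows that $P^*f\inprob Pf$. Every bounded function is a difference of two such functions. So there are $\delta_n\to0$ with $\Pr(\rho(P^*,P)>\delta_n)\to0$.

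Suppose that $\Pr(\boot\in A)\ge\beta>0$ along a subsequence, which we thin so that $m(n)$ is strictly increasing. Let $A'$ consist of the $x\in A$ for which $|x|=m(n)$ and $\rho(P_x,P)\le\delta_n$, for some $n$ in the subsequence. Under any fixed distribution, an independent sample belongs to $A'$ with probability tending to zero. For $P$ this holds by assumption, and for other distributions by the law of large numbers. Hence $\hat\Psi(x)=P_xf+\one\{x\in A'\}$ is asymptotically linear. Along the subsequence, $\bootest-\est\ge1/2$ with probability at least $\beta-o(1)$. As $a_n\sqrt n\to\infty$, this contradicts \eqref{eq:universal}.
\end{proof}

\paragraph{Parts (a) and (c).}
Part (a) is Lemma~\ref{lem:contiguity} for the set of datasets with a tie. For (c), apply the lemma for each $W$ to the datasets with a point outside the graph $\{(y,W(\iota(y)))\}$. By dominated convergence, $\boot$ lies on the graph and has no ties with probability tending to one. Consider a point $(y,z)$ of $\boot$ with $y\notin\{X_1,\dots,X_n\}$. Given $\data$ and $\boot$, the value $W(\iota(y))$ has a nondegenerate normal law, so it almost surely differs from $z$. Thus, almost surely, every point of $\boot$ on the graph is an original observation. This proves (c).

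\paragraph{Part (b).}
We first show that
\begin{equation}\label{eq:kappa}
\kappa_n=\frac mn\big(1+a_n^{-2}\big)\to1.
\end{equation}
Use the prior of Appendix~\ref{app:variance}. Apply \eqref{eq:universal} to sample means of linear combinations of the $e_j$, $j\in I_k$. By the Cram\'er--Wold device, $a_n^2V_k(\boot)$ converges in law under $P_\theta$ to $2^{-k}\|G\|^2$, where $G\sim\mathcal N(0,\Sigma_\theta)$. This limit tends to one in probability as $k\to\infty$, uniformly in $\theta$. Together with Lemma~\ref{lem:variance}(ii), this gives
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\big(|Q_k(\boot)/\kappa_n-1|>\delta\big)=0\qquad\text{for every }\delta>0.
\]
Suppose that $|\kappa_n-1|>2\varepsilon$ along a subsequence, where $0<\varepsilon<1/2$. By the last display and Lemma~\ref{lem:variance}(i), we can choose $n_k$ in that subsequence, with $m(n_k)$ strictly increasing, such that
\[
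\Pr\big(|Q_k(\mathcal D^*_{m(n_k)})-1|>\varepsilon\big)\to1,\qquad
\sup_\theta P_\theta^{m(n_k)}\big(|Q_k-1|>\varepsilon\big)\to0.
\]
By the second limit and Lemma~\ref{lem:contiguity}, the first probability tends to zero conditionally on each $\theta$. Dominated convergence gives a contradiction, and \eqref{eq:kappa} follows.

Next suppose that $a_n\to\infty$ along a subsequence. There $m/n\to1$, by \eqref{eq:kappa}. Thin the subsequence so that the ranges $[n/2,2n]$ are disjoint. For $|x|$ in such a range, let $\hat\Psi(x)$ be $P_xe_1$ rounded down to a grid of mesh $(na_n)^{-1/2}$. For other sizes, let $\hat\Psi(x)=P_xe_1$. This estimator is asymptotically linear. Under $P_0$, the difference $P^*e_1-P_ne_1$ is $O_P(a_n^{-1}n^{-1/2})$, which is of smaller order than the mesh. Averaging over a uniform shift of the grid shows that the grids can be placed so that $\Pr(\bootest=\est)\to1$ along the subsequence. This contradicts \eqref{eq:universal}.

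Hence $a_n$ is bounded. Part (b) now follows from \eqref{eq:kappa} and the identities
\[
\frac mn=\kappa_n\frac{a_n^2}{1+a_n^2},\qquad a_n^2\,\frac{n-m}{m}=\frac{1+a_n^2}{\kappa_n}-a_n^2.
\]

\section{Proof of Theorem 2}\label{app:lower}

Suppose that the procedure is universal. We find estimators of large variance, for which it must return long intervals. We then imitate them by one estimator of fixed variance. Use the prior of Appendix~\ref{app:variance} and put $\beta=(1-\alpha)/2$.

In Step 1 we construct sample sizes $n_l$ with $n_{l+1}>4n_l$, and a weight $\omega(x)\in[0,1]$ that may depend on $\theta$, with the following properties. Probabilities refer to $n=n_l$.
\begin{enumerate}
\item[(M1)] For every $\theta$ and bounded $f$, the estimator $\omega(x)P_xf$ is asymptotically linear, and $P_\theta^m(\omega=1)\to1$ as $m\to\infty$.
\item[(M2)] There are a constant $N$ and events $\mathcal E_l$ with $\limsup_l\Pr(\mathcal E_l^c)\le\beta$, on which $(\omega(x_b))_b$ belongs to a list of at most $N$ zero--one vectors. The list depends only on the datasets.
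\item[(M3)] Let $\mathcal B_{l,k,j}$ be the event that, for some $b$ with $\omega(x_b)=1$, either $|x_b|>2n$ or $\sqrt n|P_{x_b}e_j-P_ne_j|>k^{-3}$. Then
\[
\lim_{k\to\infty}\limsup_{l\to\infty}\min_{j\in I_k}\Pr(\mathcal E_l\cap\mathcal B_{l,k,j})=0.
\]
\end{enumerate}
All $n_l$ are taken from the subsequence in the theorem and are so large that $d_{n_l}\le n_l/2$.

\paragraph{Step 1 in cases (b) and (c).}
Take $\omega=1$ and $N=1$, and let $\mathcal E_l$ be the whole space. In case (b), $|P_{x_b}e_j-P_ne_j|\le2\|e_j\|_\infty d_n/n$. In case (c), if $S_b$ is the set of deleted indices, then
\[
P_{x_b}e_j-P_ne_j=\frac1{n-|S_b|}\Big\{|S_b|(P_ne_j-\theta_j)-\sum_{i\in S_b}(e_j(O_i)-\theta_j)\Big\}.
\]
By Hoeffding's inequality and a union bound, the sum is $O_P(\sqrt{d_n\log(2B_n)})$ uniformly in $b$. In both cases $\sqrt n\max_b|P_{x_b}e_j-P_ne_j|\inprob0$ for fixed $j$, which gives (M3).

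For the last assertion of the theorem, a Borel isomorphism lets us take the sample space to be $\mathbb R^2$. Let $O=(X,W(X))$, where $X$ follows a family \eqref{eq:cube} on $(0,1)$ and $W$ is an independent Brownian path. Count $W$ among the random numbers in Lemma~\ref{lem:variance}, and fix or average it together with $\theta$ below. Let $\omega(x)$ indicate that $x$ has no ties and lies on the graph of $W$ over $(0,1)$. Under any nonatomic distribution, either $\omega=1$ almost surely or $\omega=0$ with probability tending to one. So (M1) holds. As in the proof of Theorem~\ref{thm:scheme}(c), almost surely $\omega(x_b)=1$ exactly when $x_b$ is a subsample. Hence (M2) holds with $N=1$, and (M3) holds as in case (b).

\paragraph{Step 1 in case (a).}
Adding copies of $\data$, we may assume that $b$ ranges over $0,\dots,B$ with $B$ fixed. Define
\[
T_k=\{x:Q_k(x)>1+k^{-7}\},\qquad\rho_b=\rho(P_{x_b},P_\theta).
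\]
By compactness, the array of all $\rho_b$ and $\one\{x_b\in T_k\}$ converges in law along a further subsequence. Denote the limit by $(\rho_b^\infty,\tau_{bk})$, and put $K_b=\sup\{k:\tau_{bk}=1\}$, with $\sup\emptyset=0$. Choose $r>0$ such that
\[
\Pr(0<\rho_b^\infty\le r\text{ for some }b)<\beta.
\]
For each $l$, choose $l'\ge l$ such that, with probability at least $1-1/l$, every $b$ with $K_b=\infty$ has $\tau_{bk}=1$ for some $k\in[l,l']$. Then choose the $n_l$ recursively, increasing so fast that:
\begin{itemize}
\item at $n_l$, the law of the indicators with $k\le l'$ is within $1/l$ of its limit in total variation;
\item at $n_l$, the probability that some $\rho_b$ lies in $[1/l,r]$ is at most $\beta$;
\item $\sup_\theta P_\theta^m(T_k)\le2Ck^72^{-k/2}$ for all $k\le l'$ and $m\ge n_l/2$;
\item at $n_l$, all sizes $|x_b|$ lie in $\mathcal W_l=[n_l/2,n_{l+1}/2)$ with probability at least $1-1/l$.
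\end{itemize}
The second requirement can be met by the portmanteau theorem, the third by Lemma~\ref{lem:variance}(i), and the fourth by the choice of $n_{l+1}$.

Let $A_\theta$ be the set of datasets $x$ such that, for some $l$,
\[
|x|\in\mathcal W_l,\qquad\rho(P_x,P_\theta)<1/l,\qquad x\in T_l\cup\dots\cup T_{l'}.
\]
Then $P^m(A_\theta)\to0$ for every $P$. For $P=P_\theta$ this follows from the third requirement, and otherwise from the law of large numbers. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,r^2/4]$ and zero on $[r^2,\infty)$, and set
\[
\omega(x)=\chi\big(\rho(P_x,P_\theta)^2\big)\,\one\{x\notin A_\theta\}.
\]
Outside $A_\theta$, the estimator $\omega(x)P_xf$ is a smooth function of the sample mean of a bounded vector in a Hilbert space. The delta method gives (M1). Let $\mathcal E_l$ be the event that all $|x_b|$ lie in $\mathcal W_l$ and no $\rho_b$ lies in $[1/l,r]$. For $l\ge2/r$ all weights are then zero or one, so (M2) holds with $N=2^{B+1}$.

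On $\mathcal E_l$, a dataset of weight one lies outside $T_l\cup\dots\cup T_{l'}$. Therefore
\[
\limsup_l\Pr\big(\mathcal E_l,\ \omega(x_b)=1\text{ and }x_b\in T_k\text{ for some }b\big)\le\Pr(k\le K_b<\infty\text{ for some }b),
\]
which tends to zero as $k\to\infty$. By Lemma~\ref{lem:variance}(ii), outside an event of probability at most $(B+1)Ck^72^{-k/4}+o(1)$, every $x_b\notin T_k$ satisfies
\[
\frac{|x_b|}{n}\big(1+V_k(x_b)\big)\le\frac{1+k^{-7}}{1-k^{-7}}.
\]
Since $|x_b|/n\ge1-o(1)$, this implies $|x_b|\le2n$ and $V_k(x_b)\le3k^{-7}$, for $k\ge2$ and large $l$. For such a dataset, at most a fraction $3/k$ of the indices $j\in I_k$ have $\sqrt n|P_{x_b}e_j-P_ne_j|>k^{-3}$. Averaging over $j\in I_k$ proves (M3).

\paragraph{Step 2: estimators that force long intervals.}
Let $c$ be uniform on $(0,1)$ and independent of everything else. For $j\in I_k$, define
\[
\hat\Psi_{k,j}(x)=P_xe_1+\omega(x)\,(c+kP_xe_j).
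\]
For fixed $(\theta,c)$, this estimator is asymptotically linear by (M1). At $P_\theta$ it has positive asymptotic variance and target $\theta_1+c+k\theta_j$. By Fatou's lemma, the coverage averaged over $(\theta,c)$ is at least $1-\alpha-o(1)$.

On $\mathcal E_l$, the returned interval is one of at most $N$ intervals computed from the data, $c$ and random numbers. By Lemma~\ref{lem:variance}(iii), each of them has probability at most $C/\sqrt k+o(1)$ of covering the target while having length at most $\sqrt{k/n}$. Thus
\begin{equation}\label{eq:long}
\liminf_l\Pr\Big(\mathcal E_l,\ \text{the interval for }\hat\Psi_{k,j}\text{ is longer than }\sqrt{k/n_l}\Big)\ge\beta-\frac{NC}{\sqrt k}.
\end{equation}
As $I_k$ is finite, we can choose a strictly increasing sequence $l(k)$ and indices $j(k)\in I_k$ such that, as $k\to\infty$, the probability in \eqref{eq:long} is at least $\beta-o(1)$ and $\Pr(\mathcal E_l\cap\mathcal B_{l,k,j})\to0$. From now on $l=l(k)$, $j=j(k)$ and $n=n_{l(k)}$.

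\paragraph{Step 3: imitation.}
Let $\lfloor t\rfloor_k$ denote rounding down to a grid of mesh $k^{-2}n^{-1/2}$. By averaging over shifts, we can place the grid so that $P_ne_j$ is within $k^{-3}n^{-1/2}$ of a grid point with probability at most $2/k$. Define
\[
\hat\Psi_0(x)=P_xe_1+\omega(x)\big\{c+k\big(P_xe_j-\lfloor P_xe_j\rfloor_k\big)\big\}\qquad\text{if }n_{l(k)}/2\le|x|\le2n_{l(k)},
\]
and $\hat\Psi_0(x)=P_xe_1+\omega(x)c$ for all other sizes. The rounding term is at most $k^{-1}n^{-1/2}$. So for each $(\theta,c)$ this estimator is asymptotically linear, with influence function $e_1-\theta_1$ at $P_\theta$. By universality and dominated convergence, the probability that its interval is longer than $\sqrt{k/n}$ tends to zero.

On $\mathcal E_l$, apart from an event of vanishing probability, every $x_b$ of weight one has size in $[n/2,2n]$ and satisfies $\lfloor P_{x_b}e_j\rfloor_k=\lfloor P_ne_j\rfloor_k$. All other $x_b$ have weight zero. The values of $\hat\Psi_0$ on all the datasets then equal those of $\hat\Psi_{k,j}$ with $c$ replaced by
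\[
c'=c-k\lfloor P_ne_j\rfloor_k.
\]
Since $c$ is uniform and independent of the other variables, this replacement changes their joint law in total variation by at most
\[
\E|c'-c|\le k\big(2^{-j}+3n^{-1/2}\big)\to0.
\]
By Step 2, the interval for $\hat\Psi_0$ is therefore longer than $\sqrt{k/n}$ with probability at least $\beta-o(1)$. This is a contradiction.

\section{Proof of Theorem 3}\label{app:upper}

Fix $P$ and write $\phi=\phi_P$ and $\sigma=\sigma_P$. Extend the data to an infinite independent sequence. Then $\{(O_i,\Gamma_i)\}$ is a Poisson process whose intensity is the product of $P$ and Lebesgue measure. Define $\mathcal D(g)$ from the whole process, for all $g\in\mathcal H$, and give each $g$ its own random numbers for the fit. On the event \eqref{eq:feasible} this does not change the procedure. Set $\hat\Psi(\emptyset)=0$ and
\[
R(g)=\sqrt\nu\,\{\hat\Psi(\mathcal D(g))-\Psi(P)\}-\frac1{\sqrt\nu}\sum_{o\in\mathcal D(g)}\phi(o),\qquad r_i(g)=R(g+h_i)-R(g).
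\]

\paragraph{Step 1: fixed directions.}
The dataset $\mathcal D(0)$ is an independent sample from $P$ of Poisson size with mean $\nu$. Hence \eqref{eq:al} gives $R(0)\inprob0$. For fixed $g$ and large $n$, the dataset $\mathcal D(g)$ is a Poisson process with intensity $(\nu+\sqrt\nu g)\,dP$. Its likelihood ratio with respect to $\mathcal D(0)$ has second moment $\exp(Pg^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fixed}
R(g)\inprob0\qquad\text{for each fixed }g\in\mathcal H.
\end{equation}
For $i,j\le J_n$ and $g\in\{0,\pm h_j\}$, the variable $\Delta_i(g)-r_i(g)$ is a Poisson sum with mean $P(\phi h_i)$ and variance $\nu^{-1/2}P(\phi^2|h_i|)\le\sigma^2H_n/\sqrt\nu$. By Chebyshev's inequality and \eqref{eq:slow}, with probability tending to one,
\begin{equation}\label{eq:linear}
|\Delta_i(g)-P(\phi h_i)-r_i(g)|\le J_n^{-3}\qquad\text{for all these }i\text{ and }g.
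\end{equation}
In the same way,
\begin{equation}\label{eq:norms}
\max_{j\le J_n}|P_nh_j^2-Ph_j^2|\inprob0.
\end{equation}
By \eqref{eq:fixed} and \eqref{eq:linear}, each fixed index passes with probability tending to one, so $\hat J\inprob\infty$. Since $\mathcal H$ is dense, $\sigma=\sup\{P(\phi h_j):Ph_j^2<1\}$. It follows that
\begin{equation}\label{eq:lowerbound}
\hat\sigma\ge\sigma-o_P(1).
\end{equation}

Put $\mathcal J=\{j\le J_n:Ph_j^2\le2\}$. Steps 2 to 4 prove that
\begin{equation}\label{eq:key}
\max\{|r_j(0)|:j\in\mathcal J,\ j\le\hat J\}\inprob0.
\end{equation}

\paragraph{Step 2: a change of measure.}
Let $\nu_0=\nu-2H_n\sqrt\nu$, and let $g\in\mathcal H$ with $\|g\|_\infty\le H_n$. Call the observations with $\Gamma_i\le\nu_0+\sqrt\nu g(O_i)$ the core. They form a Poisson process with intensity $(\nu_0+\sqrt\nu g)\,dP$. For the other observations, measure time from $\nu_0+\sqrt\nu g(O_i)$. They then form a Poisson process that is independent of the core and whose law does not depend on $g$.

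If $\|v\|_\infty\le2H_n$, then $\mathcal D(g+v)$ consists of the core and those other observations whose shifted time is at most $\sqrt\nu(2H_n+v(O_i))$. Thus $g$ affects the joint law of the variables $R(g+v)$, $v\in\mathcal H$, $\|v\|_\infty\le2H_n$, only through the intensity of the core. Let $F(g)$ be an event given by a fixed condition on these variables. The likelihood ratio formula for Poisson processes yields
\begin{equation}\label{eq:shift}
\Pr(F(g))=\E\big[\one_{F(0)}L_g\big],\qquad
L_g=e^{-\sqrt\nu Pg}\prod_{i:\Gamma_i\le\nu_0}\Big(1+\frac{\sqrt\nu\,g(O_i)}{\nu_0}\Big).
\end{equation}
Let $\Omega_n$ be the event that $\nu\nu_0^{-2}\sum_{\Gamma_i\le\nu_0}h_j(O_i)^2\le3$ for all $j\in\mathcal J$. Chebyshev's inequality and \eqref{eq:slow} give $\Pr(\Omega_n)\to1$. We now average two opposite shifts, as in the usual proof of the Gaussian shift inequality. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, for large $n$ we have on $\Omega_n$
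\begin{equation}\label{eq:opposite}
\frac{L_{h_j}+L_{-h_j}}2\ge\sqrt{L_{h_j}L_{-h_j}}
=\prod_{i:\Gamma_i\le\nu_0}\Big(1-\frac{\nu\,h_j(O_i)^2}{\nu_0^2}\Big)^{1/2}\ge e^{-3},\qquad j\in\mathcal J.
\end{equation}

\paragraph{Step 3: the first direction with a large increment.}
Fix $\varepsilon>0$ and $t\in[\varepsilon,2\varepsilon]$. Let $\lambda(g)=\min\{i\in\mathcal J:|r_i(g)|>t\}$, with $\min\emptyset=\infty$. For $j\in\mathcal J$, define
\begin{align*}
E_j(g)&=\{\lambda(g)=j,\ |R(g)|>t/2\},\\
F_j(g)&=\{\lambda(g)=\lambda(g+h_j)=\lambda(g-h_j)=j,\ |R(g)|\le t/2\}.
\end{align*}
On $F_j(g)$, both $|R(g+h_j)-R(g)|$ and $|R(g)-R(g-h_j)|$ exceed $t$. Hence $|R(g\pm h_j)|>t/2$, and so
\[
F_j(g)\subset E_j(g+h_j)\cap E_j(g-h_j).
\]
In particular, both $F_j(h_j)$ and $F_j(-h_j)$ are contained in $E_j(0)$. By \eqref{eq:shift} and \eqref{eq:opposite},
\[
\Pr(E_j(0))\ge\tfrac12\big\{\Pr(F_j(h_j))+\Pr(F_j(-h_j))\big\}\ge e^{-3}\Pr(F_j(0)\cap\Omega_n).
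\]
The events $E_j(0)$ are disjoint, and each implies $|R(0)|>\varepsilon/2$. Summing over $j$ gives
\begin{equation}\label{eq:sum}
\Pr\Big(\bigcup_{j\in\mathcal J}F_j(0)\Big)\le e^3\Pr\big(|R(0)|>\varepsilon/2\big)+\Pr(\Omega_n^c)\to0,
\end{equation}
uniformly in $t\in[\varepsilon,2\varepsilon]$.

\paragraph{Step 4: use of the test.}
Now draw $t$ uniformly from $[\varepsilon,2\varepsilon]$, independently of everything else, and fix an integer $j_0$. Call $t$ \emph{separated} if $\big||r_i(0)|-t\big|>3j^{-3}$ for all $j_0<j\le J_n$ and $i\le j$. The probability that $t$ is not separated is at most
\[
\sum_{j>j_0}\frac{6j\cdot j^{-3}}{\varepsilon}\le\frac6{\varepsilon j_0}.
\]
By Step 1, with probability tending to one, \eqref{eq:linear} holds, $|R(0)|\le\varepsilon/2$, and $\lambda(0)>j_0$. Suppose that these three events occur, that $t$ is separated, and that the maximum in \eqref{eq:key} exceeds $2\varepsilon$. Then $j=\lambda(0)$ is at most $\hat J$, so it passes. By \eqref{eq:test} and \eqref{eq:linear},
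\[
|r_i(\pm h_j)-r_i(0)|\le3j^{-3}\qquad\text{for all }i\le j.
\]
As $t$ is separated, $|r_i(\pm h_j)|$ and $|r_i(0)|$ lie on the same side of $t$ for each $i\le j$. Hence $\lambda(\pm h_j)=j$, and $F_j(0)$ occurs. By \eqref{eq:sum}, the probability that the maximum in \eqref{eq:key} exceeds $2\varepsilon$ therefore has upper limit at most $6/(\varepsilon j_0)$. Letting $j_0\to\infty$ proves \eqref{eq:key}.

\paragraph{Step 5: conclusion.}
By \eqref{eq:norms}, $Ph_{\hat\jmath}^2\le1+o_P(1)$. So $\hat\jmath\in\mathcal J$ with probability tending to one. Then \eqref{eq:linear}, \eqref{eq:key} and the Cauchy--Schwarz inequality give
\[
\hat\sigma=P(\phi h_{\hat\jmath})+o_P(1)\le\sigma+o_P(1).
\]
Together with \eqref{eq:lowerbound}, this shows that both $\hat\sigma$ and $P(\phi h_{\hat\jmath})$ converge to $\sigma$ in probability. Finally,
\[
\int(\hat\phi-\phi)^2\,dP=\hat\sigma^2Ph_{\hat\jmath}^2-2\hat\sigma P(\phi h_{\hat\jmath})+\sigma^2\le o_P(1).
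\]
The statements about the interval follow from \eqref{eq:al}, the central limit theorem and Slutsky's lemma.

\end{document}
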